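# The Approximation Threshold for Fitting $k$-Term DNF with One-Sided Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a $k$-term DNF that accepts every positive example of a sample and rejects as many negative examples as possible. Bshouty and Burroughs approximated it within $n^{1-k}$, where $n$ is the number of variables, and proved it hard within the constants $16/17+\gamma$ and $21/22+\gamma$. We show that their algorithm has the optimal exponent: for every $k\ge2$ and $\gamma>0$, approximation within $n^{1-k+\gamma}$ is NP-hard. This remains true when some $k$-term DNF agrees with the entire sample and the hypothesis may have any constant number of terms. The reduction is deterministic.

**Keywords:** maximizing agreements, one-sided error, heuristic learning, DNF, hardness of approximation

## 1. Introduction

In the heuristic learning model of Pitt and Valiant (1988), a learner must classify the examples of one label correctly and do as well as it can on the others. Bshouty and Burroughs (2005) studied the corresponding optimization problem, *maximum negative agreement*, for a concept class $C$ and a hypothesis class $H$.

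**$C/H$-MNA**

**Input:** Multisets $\mathcal P$ and $\mathcal N$ of positive and negative examples over $\{0,1\}^n$.

**Output:** An $h\in H$ that accepts all of $\mathcal P$ and rejects at least OPT members of $\mathcal N$. Here OPT is the largest number rejected by a concept in $C$ that accepts all of $\mathcal P$.

The problem is *approximable within* $\alpha$ if a polynomial-time algorithm meets this requirement with $\alpha\cdot$OPT in place of OPT. Exchanging the two labels defines $C/H$-MPA. The hypothesis class is omitted when it equals $C$.

### 1.1. Concept classes

A **$k$-term DNF** is a disjunction of at most $k$ conjunctions of literals. It is *monotone* if no literal is negated. A **$k$-clause CNF** is a conjunction of at most $k$ disjunctions of literals. The class $\cap^M H$ consists of conjunctions of $M$ members of $H$. All these classes include the constants.

### 1.2. Previous results

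Bshouty and Burroughs (2005) proved nearly linear inapproximability factors for many classes. Their bounds for $k$-term DNF-MNA are far apart. Their Theorem 23 achieves the ratio $n^{1-k}$ for constant $k$. Their Theorems 21 and 22 exclude only $16/17+\gamma$ for $k=2$, and $21/22+\gamma$ for even $k<n^{1-\delta}$.

Khot and Saket (2008) showed that 2-term DNF cannot be learned by $t$-term DNF with accuracy $1/2+\gamma$, for any constant $t$, unless NP = RP. This excludes every constant ratio for the one-sided problem. Alekhnovich et al. (2008) and Ghoshal and Saket (2019) give related hardness results for learning DNF by larger classes.

Our problem is also related to finding large bicliques. Khot (2006) proved polynomial-factor hardness for that problem under a subexponential-time assumption. Manurangsi (2017) obtained the optimal exponent under the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. A recent preprint of OpenAI (2026) gives constant-factor NP-hardness for uniform sparsest cut. Rashkovits (2026) and Bonnet (2026) derive constant gaps for other graph problems from it.

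### 1.3. Our results

Fix $t\ge k\ge2$ and $\gamma>0$. We construct samples with at least $n^{k-1-\gamma}$ negative examples for which it is NP-hard to distinguish two cases. In the first, a monotone $k$-term DNF makes no error. In the second, every $t$-term DNF that accepts the positive examples rejects at most $n^\gamma$ negative ones. This is Theorem 10, and Table 1 lists its consequences.

*Table 1.* Bounds for MNA. The second and third columns are from Bshouty and Burroughs (2005). Lower bounds assume P $\ne$ NP.

| Problem | Achievable | Earlier lower bound | New lower bound | Where |
|---|---|---|---|---|
| 2-term DNF | $n^{-1}$ | $16/17+\gamma$ | $n^{-1+\gamma}$ | Cor. 11 |
| $k$-term DNF | $n^{1-k}$ | $21/22+\gamma$, even $k$ | $n^{1-k+\gamma}$ | Cor. 11 |
| $k$-term DNF/$t$-term DNF | $n^{1-k}$ | | $n^{1-k+\gamma}$ | Cor. 11 |
| $k$-term DNF/$\cap^M$($t$-term DNF) | $\Omega(Mn^{1-k})$ | | $Mn^{1-k+\gamma}$ | Cor. 11 |
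| $k(n)$-term DNF, $k(n)\to\infty$ | | $21/22+\gamma$, even $k$ | $n^{-c}$, every $c$ | Cor. 12 |

The starting point comes from OpenAI (2026). We take from that preprint the encoding of tables by matrix minors along a short list of rank-one directions, correction on most directions, the decoding of order-preserving valuations through a parity test with mixing pairs, and the use of rare conjunctions. We prove the versions we need in full and do not assume its hardness theorem.

Section 2 states the cited tools and a correction lemma. Section 3 encodes 4-colorability by tests, and Section 4 converts the tests into graphs. Section 5 constructs the samples and can be read with only the statement of Lemma 9.

## 2. Preliminaries

### 2.1. Results from the literature

The *density* of a subset of a finite set is its uniform measure. Besides the NP-completeness of 4-colorability, our hardness proof uses the following.

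**Theorem 1.**

1. (Garcia & Stichtenoth, 1996; Shum et al., 2001) *Fix $0<\lambda<1$ and a sufficiently large power $q$ of 4. Given $d$, one can list in time $2^{O(d)}$ vectors $u_1,\dots,u_m\in\mathbb F_q^d$, with $m=O(d)$, that include the standard basis. Every quadratic form vanishes either on the whole list or on at most $\lambda m$ of its members.*
2. (Blum, Luby, & Rubinfeld, 1993; Bellare et al., 1996) *If an $\mathbb F_2$-valued function on a finite $\mathbb F_2$-space violates $\varphi(g)+\varphi(g')=\varphi(g+g')$ with probability $\epsilon$, then it differs from a linear function on a set of density at most $\epsilon$.*
3. (Zuckerman, 2007) *For every $\delta>0$ there is a $C$ such that for every constant $0<s<1/2$ there is an $a>0$ with the following property. For every sufficiently large power of two $N$ and every $w\le a\log N$, one can compute in time $N^{O(1)}$ maps $\phi_1,\dots,\phi_L:[N]\to\{0,1\}^w$, with $L\le C\log N/\log(1/s)$. Every set of at least $N^\delta$ inputs has an image of density at least $s$ under some $\phi_i$.*
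4. (Gabber & Galil, 1981) *For every $c>0$ there is a $\Delta$ such that, for even $w$, one can construct in time $2^{O(w)}$ a $\Delta$-regular multigraph on $\{0,1\}^w$ in which every set of density at least $c/2$ has a neighborhood of density at least $1-c/2$.*

Item 3 is Zuckerman's strong disperser with its output truncated. Item 4 follows by taking a power of an explicit expander.

Item 1, formulated as in OpenAI (2026), is a standard property of algebraic-geometry codes. A level of the Garcia–Stichtenoth tower has $m$ evaluation points and genus $g\le m/(\sqrt q-1)$, and $m$ grows by a factor $\sqrt q$ per level. Take the first level with $m\ge4d/\lambda$. Evaluate $d$ independent functions whose only pole is at infinity and has order at most $d+g$, and put the resulting matrix in systematic form. Its columns are the $u_j$. A quadratic form in these functions is zero or has at most $2(d+g)\le\lambda m$ zeros.

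### 2.2. Correction along lines

Let $\mathbb F=\mathbb F_q$ have characteristic two, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. A list of *directions* in a finite $\mathbb F$-space $Y$ is *$\lambda$-spread* if each nonzero linear form vanishes on at most a $\lambda$ fraction of it. We always assume $q-1\ge1/\lambda$.

For a real function $\varphi$ on $Y$, put $A\varphi(y)=\mathbb E\,\varphi(y+ae)$, where $e$ is a uniform direction and $a$ is a uniform nonzero scalar. If a linear form $L$ vanishes on a fraction $z$ of the directions, the character $(-1)^{\mathrm{Tr}L}$ has eigenvalue $z-(1-z)/(q-1)$. Hence a $\lambda$-spread list satisfies

$$\mathrm{Var}(A\varphi)\le\lambda^2\,\mathbb E\varphi^2,\qquad \left|\mathbb E[\varphi\cdot A\varphi]-(\mathbb E\varphi)^2\right|\le\lambda\,\mathbb E\varphi^2. \tag{1}$$

A *line* is a pair $(y,e)$ of a point and a direction. A table $F:Y\to\mathbb F^K$ has degree at most $D$ on this line if each coordinate of $a\mapsto F(y+ae)$ agrees with a polynomial of degree at most $D$. The next proof iterates the self-correction argument of Rubinfeld and Sudan (1996).

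**Lemma 2.** *Let $\lambda$ and $\epsilon$ be sufficiently small in terms of $D$ alone. Suppose the directions are $\lambda$-spread and $F$ has degree at most $D$ on all but an $\epsilon$ fraction of the lines. Then $F$ can be changed on a set of density at most $16\epsilon$ so that, for at least $3/4$ of the directions, it has degree at most $D$ on every line in that direction.*

**Proof:** Keep the directions in which at most a $4\epsilon$ fraction of the lines are bad. At least $3/4$ remain, and they are $2\lambda$-spread. From now on $A$ refers to this sublist.

A *probe* $w$ consists of a kept direction $e$ and distinct nonzero scalars $a_0,\dots,a_D$. Let
$$T_wF(y)=\sum_i c_iF(y+a_ie),$$
where the $c_i$ are the Lagrange coefficients for evaluation at 0. These operators commute. Put $B_w=\{y:T_wF(y)\ne F(y)\}$, and suppose that every $B_w$ has density at most $\eta$. Initially $\eta=4\epsilon$ works.

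Let $F'(y)$ be a most likely value of $T_wF(y)$ for uniform $w$. If $F'(y)\ne F(y)$, then $y$ lies in at least half of the $B_w$. So $F'$ and $F$ differ on a set of density at most $2\eta$. We show that the sets $B'_w$ defined by $F'$ have density at most $\eta/2$.

Put $\beta=1/(3(D+2)^2)$ and $\kappa=(4\lambda/\beta)^2$. We may assume $\eta\le\beta/2$ and $(D+3)\kappa\le1/2$. By (1) and Chebyshev's inequality, every $\varphi:Y\to[0,1]$ with mean at most $\eta$ satisfies
$$\Pr[A\varphi>\beta]\le\kappa\eta. \tag{2}$$

Call $y$ *stable* if $A\varphi(y)\le\beta$ for $\varphi=\mathbb E_w\mathbf 1_{B_w}$. For stable $y$ and independent probes $w,w'$,
$$\Pr[T_wF(y)\ne T_wT_{w'}F(y)]\le(D+1)\beta .$$
By commutativity, $T_wF(y)$ and $T_{w'}F(y)$ differ with probability at most $2(D+1)\beta$. The same bound therefore holds for $\Pr[T_{w'}F(y)\ne F'(y)]$.

Fix $w$. Suppose that $y$ and all the points $y+a_ie$ are stable, and that $A\mathbf 1_{B_w}(y)\le\beta$. Since $(D+1)(2D+5)\beta<1$, some probe $w'$ has $T_{w'}F=F'$ at these $D+2$ points and reads no point of $B_w$ when applied at $y$. Then
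$$T_wF'(y)=T_wT_{w'}F(y)=T_{w'}T_wF(y)=T_{w'}F(y)=F'(y).$$
By (2), $B'_w$ has density at most $(D+3)\kappa\eta\le\eta/2$.

Repeat until all the sets are empty. The total change has density at most $16\epsilon$. The final table agrees with interpolation on every line in a kept direction. $\square$

## 3. Tests and valuations

Throughout Sections 3 and 4, $G$ is an instance of 4-colorability, padded to have vertex set $\{0,1\}^d$. Thus $2^{O(d)}$ is polynomial in the input size.

Set $D=36$ and $R=D+3$. Let $\lambda\le1/(9D+6)$ be an absolute constant, small enough for Lemmas 2 and 5. Fix $q>2/\lambda$ for which Theorem 1, item 1, holds with $\lambda/2$.

### 3.1. A certificate of vanishing

A polynomial $U$ over $\mathbb F$ in the entries of a square matrix has *rank-one degree* at most $r$ if $U(M+a\,uv^{\mathsf T})$ has degree at most $r$ in $a$, for all $M,u,v$ over the algebraic closure. This degree is subadditive under products.

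For $b\in\{0,1\}^j$ and a $j\times j$ matrix $M$, put
$$\chi_b(M)=\det(M+I+\mathrm{diag}\,b).$$
This polynomial has rank-one degree at most 1. On diagonal 0/1 matrices it is the indicator of $\mathrm{diag}\,b$. The next lemma is a matrix analogue of the vanishing certificates of Ben-Sasson and Sudan (2008).

**Lemma 3.** *If $U$ has rank-one degree at most $r$ and vanishes on all diagonal 0/1 matrices, then*
$$U=\sum_{i\ne j}M_{ij}U_{ij}+\sum_j(M_{jj}^2+M_{jj})U_{jj}$$
*for polynomials $U_{ij}$ of rank-one degree at most $3r+3$.*

**Proof:** Let $M_{\le j}$ and $M_{>j}$ be the principal submatrices on the indicated indices. Define
$$V_j(M)=\sum_{b\in\{0,1\}^j}\chi_b(M_{\le j})\,U(\mathrm{diag}\,b\oplus M_{>j}).$$
Each $V_j$ has rank-one degree at most $r+1$. Since $V_0=U$ and the last $V_j$ is zero, it suffices to decompose $W=V_{j-1}-V_j$. This difference becomes the zero polynomial when $M_{jj}$ is set to 0 or 1 and the other entries of row and column $j$ are set to 0.

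Expand $W$ in the variables of row and column $j$. A change in one row or one column has rank at most one, so every monomial has degree at most $2r+2$. The coefficients are polynomials in the other entries. They have rank-one degree at most $r+1$, as is seen by taking $u_j=v_j=0$.

From each monomial containing an off-diagonal variable, factor out one such variable. The remaining terms form a polynomial in $M_{jj}$ that vanishes at 0 and 1, and we divide it by $M_{jj}^2+M_{jj}$. Every quotient is a linear combination of the coefficients above multiplied by monomials of degree at most $2r+2$. $\square$

### 3.2. The tests

Let $X$ be the span of the matrices $u_ju_j^{\mathsf T}$ from Theorem 1, and take these matrices as its directions. Then $X$ has dimension $O(d)$ and contains every diagonal matrix. Its directions are $\lambda/2$-spread, because a linear form in $uu^{\mathsf T}$ is a quadratic form in $u$.

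Give $X^2$ the directions $(e,ae)$, where $e$ is a direction of $X$ and $a\in\mathbb F$. A nonzero linear form vanishes on at most a fraction $\lambda/2+1/q\le\lambda$ of them.

View $y=(x,x')\in X^2$ as a block-diagonal matrix. Let $\ell(y)\in\mathbb F^K$ list the $2d$ values $y_{jj}^2+y_{jj}$, together with the values of a basis for the span of the off-diagonal entries, regarded as linear forms on $X^2$. Then $K=O(d)$, and $\ell$ vanishes on diagonal 0/1 matrices. Put
$$E(y)=\sum_{(b,b')}\chi_b(x)\chi_{b'}(x'),$$
summing over ordered pairs of adjacent vertices of $G$. For tables $F_1:X\to\mathbb F$ and $F_2:X^2\to\mathbb F^K$, consider the identity
$$E(y)\big((F_1(x)+F_1(x'))^3+1\big)=\langle\ell(y),F_2(y)\rangle. \tag{3}$$

The *encoding* of a table $F$ has the bit $\mathrm{Tr}\langle g,F(y)\rangle$ at position $(y,g)$, where $g$ ranges over the table's value space. A *proof* $\pi$ is an arbitrary assignment of bits to the $2^{O(d)}$ positions for $F_1$ and $F_2$. We use five tests: the first two below for each table, and the third once.

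**Linearity test.** Choose uniform $y,g,g'$ and check that $\pi(y,g)+\pi(y,g')=\pi(y,g+g')$.

**Line test.** Choose a uniform line $(y,e)$ and uniform distinct scalars $a_1,\dots,a_R$. Choose $g_1,\dots,g_R$ uniformly subject to $\sum_i a_i^jg_i=0$ for $0\le j\le D$. Check that $\sum_i\pi(y+a_ie,g_i)=0$.

**Identity test.** Choose uniform $y=(x,x')$, $g\in\mathbb F^K$ and $a\in\mathbb F$. Read all bits at $x$ and $x'$, and check that they encode some $z,z'\in\mathbb F$. Then check that
$$\pi(y,g)+\pi(y,g+a\ell(y))=\mathrm{Tr}\big(aE(y)((z+z')^3+1)\big).$$

Each test makes at most $2q+2$ queries. The distribution of each query is at most $q$ times the uniform distribution on its table's positions.

In the line test, any two of the $g_i$ are independent and uniform given the other choices, because the remaining $D+1$ are determined by a Vandermonde system. Thus, by (1), two different queries $v_i,v_j$ of that test satisfy
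$$\left|\mathbb E[u(v_i)u(v_j)]-(\mathbb Eu)^2\right|\le\lambda\,\mathbb Eu^2 \tag{4}$$
for every real function $u$ on that table's positions.

**Lemma 4.** *If $G$ is 4-colorable, some proof always passes all five tests. There is a constant $\epsilon>0$ such that otherwise every proof fails some test with probability more than $\epsilon$.*

**Proof:** Given a proper coloring $\mathrm{col}$ with values in $\mathbb F_4\subseteq\mathbb F$, put $F_1=\sum_b\mathrm{col}(b)\chi_b$. Regard the left side of (3) as a polynomial in a $2d\times2d$ matrix with diagonal blocks $x,x'$. It has rank-one degree at most 5. It vanishes on diagonal 0/1 matrices, since nonzero elements of $\mathbb F_4$ have cube 1.

Lemma 3 gives coefficients of rank-one degree at most 18. Restricting to $X^2$ and collecting terms gives an $F_2$ satisfying (3). A direction of $X^2$ is a sum of two matrices of rank at most one, so both tables have degree at most 36 on every line. Their encodings pass all tests.

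Conversely, suppose $\pi$ fails each test with probability at most $\epsilon$. In this argument implied constants may depend on $q$. Apply Theorem 1, item 2, at every point. This gives tables $F_1,F_2$ whose encodings each differ from $\pi$ on a set of density at most $\epsilon$. These encodings fail each test with probability $O(\epsilon)$.

If a table does not have degree at most $D$ on a line, some choice of $a_1,\dots,a_R$ witnesses this. For that choice the line test fails with probability $1/2$. If (3) fails at $y$, the identity test fails there with probability $1/2$. So bad lines and violations of (3) both have density $O(\epsilon)$.

Correct both tables by Lemma 2, and let $B$ be the set on which (3) now fails. It has density $O(\epsilon)$. For at least half of the directions of $X^2$, the difference of the two sides of (3) has degree at most $3D+2$ on every line. Hence each $y\in B$ has
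$$A\mathbf 1_B(y)\ge\frac12\left(1-\frac{3D+2}{q-1}\right)\ge\frac13 .$$
If $B$ is nonempty, (1) forces its density to be at least $1/3-\lambda$. For small $\epsilon$ it is therefore empty.

Evaluating (3) at diagonal 0/1 matrices gives $F_1(\mathrm{diag}\,b)+F_1(\mathrm{diag}\,b')\in\mathbb F_4\setminus\{0\}$ for every edge $bb'$. Composing $F_1$ with an $\mathbb F_2$-linear projection onto $\mathbb F_4$ gives a proper coloring. $\square$

### 3.3. Valuations

A *predicate* is a Boolean function of $\pi$ that depends on at most $2q+2$ positions. There are polynomially many predicates, and we order them pointwise. A *valuation* is a map $\omega$ from predicates to $\{0,1\}$ such that $P\le Q$ implies $\omega(P)\le\omega(Q)$.

Write $[v=b]$ for the predicate $\pi(v)=b$. Given the queries $v_1,\dots,v_r$ of a random run of a test, choose independent uniform bits $b_i$ and put $\Lambda_i=[v_i=b_i]$. We define distributions $\mu_1,\dots,\mu_T$ on predicates, with *targets* $p_1,\dots,p_T\in(0,1)$, as follows.

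* For each test, one distribution outputs $\Lambda_1\wedge\dots\wedge\Lambda_r$ if the run accepts the answers $b_1,\dots,b_r$, and the constant 0 otherwise. Its target is $2^{-r}$.
* For each line test and each nonconstant $\Phi:\{0,1\}^R\to\{0,1\}$, one distribution outputs $\Phi(\Lambda_1,\dots,\Lambda_R)$. Its target is the density of $\Phi^{-1}(1)$.

The number $T$ is an absolute constant. A proof that always passes the tests satisfies a predicate drawn from $\mu_\tau$ with probability exactly $p_\tau$.

**Lemma 5.** *There is a constant $\delta_0>0$ such that, if $G$ is not 4-colorable, no valuation has $|\mathbb E_{\mu_\tau}\omega-p_\tau|\le\delta_0$ for all $\tau$.*

**Proof:** Suppose $\omega$ is such a valuation. It is not identically 1, so $\omega(0)=0$. Fix one table, and for its positions define
$$u(v)=\omega([v=0])+\omega([v=1])-1,\qquad o(v)=\omega([v=0])-\omega([v=1]).$$
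Let $\xi=\mathbb Eu^2$, the fraction of positions at which $\omega$ does not select exactly one bit. Note that $|o|=1-u^2$.

We first show that $\xi=O(\delta_0)$. Implied constants in this proof depend only on $R$, and not on $\lambda$ or $q$. Put $\theta=\delta_0+\lambda\xi$. In the line test let
$$\sigma_i=\omega(\Lambda_i)=\tfrac12\big(1+u(v_i)+(-1)^{b_i}o(v_i)\big).$$
We claim that
$$\mathbb E\prod_{i\in J}\sigma_i=2^{-|J|}+O(\theta)\qquad\text{for all }J\subseteq[R]. \tag{5}$$
For $|J|=1$ this is one of the targets, which also gives $|\mathbb Eu|\le2\delta_0$. For $|J|=2$ it follows from (4).

For the induction, write $J=\{1,\dots,j\}$ with $j\ge3$. The lower bound in (5) follows from $\omega(\Lambda_1\wedge\dots\wedge\Lambda_j)\le\sigma_1\cdots\sigma_j$. For the upper bound, observe that
$$\omega(\Lambda_1\vee\Lambda_2)\ge\sigma_1+\sigma_2-\sigma_1\sigma_2 .$$
Both sides have mean $3/4+O(\theta)$, so they differ with probability $O(\theta)$. The target of $(\Lambda_1\vee\Lambda_2)\wedge\Lambda_3\wedge\dots\wedge\Lambda_j$ and the induction hypothesis now give
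$$3\cdot2^{-j}-\delta_0\le\mathbb E[\omega(\Lambda_1\vee\Lambda_2)\sigma_3\cdots\sigma_j]
=4\cdot2^{-j}-\mathbb E[\sigma_1\cdots\sigma_j]+O(\theta).$$
This proves (5).

The line test accepts exactly the answers of even parity. Its target therefore gives
$$2^{-R}-\delta_0\le\mathbb E\left[\frac{1+(-1)^{\sum b_i}}2\prod_i\sigma_i\right]
=\frac12\,\mathbb E\prod_i\sigma_i+2^{-R-1}\,\mathbb E\prod_i o(v_i).$$
The last expectation is at most $1-\xi$. By (5), $\xi=O(\delta_0+\lambda\xi)$. Since $\lambda$ is a sufficiently small absolute constant, $\xi=O(\delta_0)$.

This holds for both tables. Let $\xi$ now be the larger of the two values, and define $\pi(v)=\omega([v=1])$. Consider a run of a test with $r$ queries, all at positions with $u=0$. The predicate of the first kind can have value 1 only if $b_i=\pi(v_i)$ for all $i$ and the run accepts $\pi$. Consequently
$$2^{-r}-\delta_0\le2^{-r}\Pr[\pi\text{ passes}]+rq\xi .$$
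For small $\delta_0$ this contradicts Lemma 4. $\square$

## 4. Gaps for graphs

### 4.1. Conjunctions

Let $r$ and $j$ be constants. An *item of type 0* is an $r\times T$ array of predicates. Its distribution $\nu_0$ has independent entries, with column $\tau$ drawn from $\mu_\tau$. An *item of type $\tau\ge1$* is a $j$-tuple of predicates, with distribution $\nu_\tau=\mu_\tau^j$.

An item is *true* under a proof if all its entries are. For a proof that always passes, these events have probabilities
$$\rho_0=(p_1\cdots p_T)^r,\qquad \rho_\tau=p_\tau^j .$$
A type 0 item $x$ *implies* an item $y$ of positive type if each entry of $y$ lies above some entry of $x$ in the pointwise order. For a set $I$ of type 0 items, let $I_\tau$ be the set of type $\tau$ items implied by some member of $I$.

The next argument is in the style of the container method of Kleitman and Winston (1982).

**Lemma 6.** *For every $\theta>0$ there are $r,j$, with all $\rho_\tau\le1/2$, such that the following holds when $G$ is not 4-colorable. If $\nu_\tau(I_\tau)\le\rho_\tau/\theta$ for every $\tau\ge1$, then $\nu_0(I)\le\theta\rho_0$.*

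**Proof:** Put $p=p_1\cdots p_T$. Choose $0<\eta\le\delta_0$ so that $p'=p(1-\delta_0)(1+\eta)^T$ is less than $p$. Choose $j$ so that $(1+\eta)^j>1/\theta$ and all $p_\tau^j\le1/2$.

We scan the rows of a random type 0 item. For each $\tau\ge1$ we maintain a sequence $y_\tau$ of predicates, initially empty. Let $z_\tau(y)$ be the probability that completing $y$ to length $j$ by independent draws from $\mu_\tau$ gives a member of $I_\tau$. Define
$$H_\tau=\left\{Q:\ z_\tau(y_\tau,Q)>\frac{z_\tau(y_\tau)}{(1+\eta)p_\tau}\right\}.$$
Markov's inequality gives $\mu_\tau(H_\tau)\le(1+\eta)p_\tau$.

Set $\omega(P)=1$ exactly when every $Q\ge P$ belongs to all the $H_\tau$. This is a valuation, and its means are at most $(1+\eta)p_\tau\le p_\tau+\delta_0$. By Lemma 5, one of its means is less than $p_\tau-\delta_0\le(1-\delta_0)p_\tau$. So, given the earlier rows, $\omega$ equals 1 on the whole next row with probability at most $p'$.

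If it does, we change nothing. Otherwise some $Q$ above an entry of the row lies outside some $H_\tau$. We choose such a pair by a fixed rule and append $Q$ to $y_\tau$. The scan stops if a sequence reaches length $j$.

For an item in $I$, no sequence can reach length $j$. It would belong to $I_\tau$, giving
$$1=z_\tau(y_\tau)\le\frac{\nu_\tau(I_\tau)}{(1+\eta)^jp_\tau^j}<1 .$$
Thus fewer than $Tj$ of its rows cause a change. A union bound over the set of these rows gives
$$\nu_0(I)\le(r+1)^{Tj}(p')^{r-Tj}.$$
For large $r$ this is at most $\theta p^r$, and $p^r\le1/2$. $\square$

### 4.2. Disjunctions

We next make the measure in the colorable case independent of the size of the gap. The guiding idea, that a coarse threshold is explained by a few influential elements, is due to Friedgut and Bourgain (Friedgut, 1999). A martingale calculation suffices here.

**Lemma 7.** *There is an absolute $c_0>0$ such that, for every fixed $s>0$, one can construct in polynomial time a bipartite graph with a probability measure on each side and the following properties.*

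1. *If $G$ is 4-colorable, there are sets of measure at least $c_0$, one on each side, with no edge between them.*
2. *Otherwise any two sets of measure at least $s$, one on each side, are joined by an edge.*

**Proof:** Apply Lemma 6 with $\theta<s^3/3$, and put $M_\tau=\lceil1/\rho_\tau\rceil$ for $0\le\tau\le T$. A left vertex is a list of $M_0$ items of type 0. A right vertex is a list containing $2M_\tau$ items of each type $\tau\ge0$. Both sides carry the product measures.

A set $W$ of items *covers* a left vertex if each item of that vertex belongs to $W$ or implies a member of $W$. Join each right vertex to the left vertices that it covers. All lists have constant length, so the graph has polynomial size.

Suppose $G$ is 4-colorable, and fix a proof that always passes. The left vertices with a true item have measure at least $1/2$. The right vertices with no true item have measure at least $c_0=64^{-T-1}$. No edge joins these two sets.

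Now suppose that $G$ is not 4-colorable, and that a left set $S$ and a right set $S'$, both of measure at least $s$, have no edge between them. Let $\psi(W)$ indicate that $W$ covers some member of $S$. This function is monotone and vanishes on $S'$. Moreover,
$$\psi(W\cup\{y\})\ge\psi(W\cup\{x\})\quad\text{whenever $x$ implies $y$.} \tag{6}$$

Form a random set $W^*$ as follows. Independently for each $\tau\ge0$, choose a uniform number in $\{0,\dots,M_\tau-1\}$ and draw that many items from $\nu_\tau$. For a left vertex define
$$\Psi(x_1,\dots,x_{M_0})=\mathbb E\,\psi(\{x_1,\dots,x_{M_0}\}\cup W^*).$$
Then $\Psi=1$ on $S$. A random left vertex together with $W^*$ can be extended to a random right vertex, so $\mathbb E\Psi\le1-s$. Hence $\mathrm{Var}\,\Psi\ge s^3$.

To bound the variance from above, reveal the $x_i$ in order. Fix $x_1,\dots,x_{i-1}$, and let $W$ consist of these items, random $x_{i+1},\dots,x_{M_0}$, and $W^*$. For any item $z$ put
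$$g(z)=\mathbb E[\psi(W\cup\{z\})-\psi(W)]\in[0,1].$$
The $i$th martingale difference of $\Psi$ is $g(x_i)-\mathbb E_{\nu_0}g$.

Adding a random item of type $\tau$ shifts the corresponding count in $W^*$ by one. This changes its distribution by $1/M_\tau$ in total variation, so
$$\mathbb E_{\nu_\tau}g\le1/M_\tau\le\rho_\tau .$$
Let $I$ consist of the type 0 items with $g\ge\theta$. By (6), $g\ge\theta$ on each $I_\tau$, so $\nu_\tau(I_\tau)\le\rho_\tau/\theta$. Lemma 6 gives $\nu_0(I)\le\theta\rho_0$. Therefore
$$\mathbb E_{\nu_0}g^2\le\theta/M_0+\theta\rho_0\le3\theta/M_0 .$$
Summing over $i$ gives $\mathrm{Var}\,\Psi\le3\theta<s^3$, a contradiction. $\square$

### 4.3. Adjacent representatives

Graphs from now on may have loops, and an independent set contains no looped vertex. Sets $S_1,\dots,S_t$ have *adjacent representatives* if there are $v_i\in S_i$ with $v_i$ adjacent to $v_j$ whenever $i\ne j$. This property will let us handle hypotheses with $t$ terms.

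**Lemma 8.** *For every $t\ge2$ there is a $c>0$ such that, for every fixed $s>0$, one can construct in polynomial time a graph on $\{0,1\}^w$, with $w$ even, as follows. If $G$ is 4-colorable, it has an independent set of density at least $c$. Otherwise any $t$ sets of density at least $s$ have adjacent representatives.*

**Proof:** Apply Lemma 7 with parameter $s2^{-t^2}$. A new vertex has one coordinate for each pair $i<j$ in $[t]$, and each coordinate holds a left vertex and a right vertex. Use the product measure. Join two new vertices if some left entry of one is adjacent to some right entry of the other.

In the colorable case, restrict all entries to the sets given by Lemma 7. This gives an independent set of measure at least $c_0^{t(t-1)}$, and we call this constant $2c$.

In the other case, let $S_1,\dots,S_t$ have measure at least $s/2$. We fix the coordinates of their representatives one at a time. Suppose $S_l$ has conditional measure at least $\beta$ given the coordinates of $v_l$ fixed so far. Call a value of the next coordinate *good* if it leaves conditional measure at least $\beta/2$. The good values have measure at least $\beta/2$.

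At coordinate $(i,j)$, the left entries of the good values for $v_i$ have measure at least $s2^{-t^2}$, and so do the right entries of the good values for $v_j$. We can therefore choose good values that make $v_i$ and $v_j$ adjacent. For the other representatives choose any good values. At the end $v_l\in S_l$ for every $l$.

Finally, by rounding the weights, choose a map from a set $\{0,1\}^w$ of polynomial size to the vertices whose output distribution is within $\min(c,s/2)$ of the measure in total variation. Join two strings when their images are adjacent. $\square$

The last step is a derandomized graph product in the manner of Alon et al. (1995) and Zuckerman (2007). We arrange that the independent set meets every block of a known partition. This will make the sample in Section 5 perfectly consistent in the colorable case.

**Lemma 9.** *Fix $t\ge2$ and $0<\delta<1/2$. One can construct from $G$, in polynomial time, a graph on $V=\mathbb Z_N\times Z$, where $|Z|\le N^\delta$ and $N$ exceeds any prescribed constant, with the following properties.*

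1. *If $G$ is 4-colorable, some independent set meets $\{x\}\times Z$ for every $x\in\mathbb Z_N$.*
2. *Otherwise any $t$ or fewer sets of size at least $N^{2\delta}$ have adjacent representatives.*

**Proof:** Take $c$ from Lemma 8, then $\Delta$ and $C$ from Theorem 1. Choose $0<s<1/2$ so that $C\log\Delta/\log(1/s)\le\delta/2$, and construct the graph of Lemma 8. Choose a polynomially large power of two $N$ such that $2^w\le N^{\delta/2}$ and the maps $\phi_1,\dots,\phi_L$ of Theorem 1 exist. Identify $[N]$ with $\mathbb Z_N$.

Let $Z$ be the set of walks $(z_1,\dots,z_L)$ in the expander of Theorem 1, item 4. Then $|Z|\le2^w\Delta^L\le N^\delta$. Give $(x,z)$ the *labels* $\phi_i(x)+z_i$ for $i\le L$, with addition modulo 2. Join two vertices if a label of one is adjacent to a label of the other in the graph of Lemma 8.

Suppose that graph has an independent set $I$ of density at least $c$, and fix $x$. Consider the walks with $z_l\in I+\phi_l(x)$ for all $l\le i$. Their endpoints $z_i$ have density at least $c/2$, by induction on $i$: a neighborhood of density at least $1-c/2$ meets the next translate of $I$ in density at least $c/2$. So some $(x,z)$ has all its labels in $I$. The vertices with this property form the required independent set.

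A set of at least $N^{2\delta}$ vertices contains at least $N^\delta$ with the same $z$. By the disperser property its labels have density at least $s$. In the non-colorable case, choose adjacent representatives of the label sets by Lemma 8, and take vertices carrying those labels. $\square$

## 5. Negative results

### 5.1. DNF and CNF

For a set $S$ of variables, let $p^S$ be the example that is 0 on $S$ and 1 elsewhere. Examples of this form go back to Pitt and Valiant (1988).

**Theorem 10.** *Fix $t\ge k\ge2$ and $0<\gamma<1$. Given a sample on $n$ variables with at least $n^{k-1-\gamma}$ distinct negative examples, it is NP-hard to distinguish the following cases.*

1. *A monotone $k$-term DNF agrees with every example.*
2. *Every $t$-term DNF that accepts all positive examples rejects at most $n^\gamma$ negative examples.*

**Proof:** Apply Lemma 9 with $\delta=\gamma/(3k)$. Introduce a variable $X_{i,v}$ for each $i\in[k]$ and $v\in V$, and call $i$ its *part*. Then $N\le n\le kN^{1+\delta}$. The *block* $B_{i,x}$ consists of the variables $X_{i,(x,z)}$ with $z\in Z$.

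An *independent transversal* is a set $\{X_{1,v_1},\dots,X_{k,v_k}\}$ in which $v_i$ and $v_j$ are nonadjacent whenever $i\ne j$. Create
$$\mathcal P=\{p^S:\ |S|\le t\text{ and $S$ contains no independent transversal}\},$$
$$\mathcal N=\{p^{B_{1,x_1}\cup\dots\cup B_{k,x_k}}:\ x_1+\dots+x_k=0\text{ in }\mathbb Z_N\}.$$
The sample has polynomial size. For large $N$ we have $|\mathcal N|=N^{k-1}\ge n^{k-1-\gamma}$.

Suppose $G$ is 4-colorable, and let $I$ be the independent set of Lemma 9. Put
$$f=\bigvee_{i=1}^k\ \bigwedge_{v\in I}X_{i,v}.$$
If $f(p^S)=0$, then $S$ contains a variable from each term, and these form an independent transversal. So $f$ accepts all of $\mathcal P$. Every block of part $i$ contains a variable of the $i$th term, so $f$ rejects all of $\mathcal N$.

Now suppose $G$ is not 4-colorable, and let $h$ be a $t$-term DNF that accepts $\mathcal P$. Put two variables in the same *class* if they have the same part and occur unnegated in exactly the same terms of $h$. Call a block *special* if it meets a class with fewer than $N^{2\delta}+t$ members. Each part has at most
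$$b=2^t(N^{2\delta}+t)$$
special blocks.

We claim that a negative example rejected by $h$ has at most one block that is not special. Suppose instead that its blocks in two parts $i\ne j$ are not special. From each term of $h$ choose a literal that is false on the example. Let $S$ contain the variables of the chosen unnegated literals, and $W$ those of the chosen negated literals. Both sets have size at most $t$. The set $S$ lies inside the example's blocks, and $W$ lies outside them.

For each variable of $S$ in part $i$ or $j$, its class has at least $N^{2\delta}$ members outside $W$. By Lemma 9, we can replace these variables by such members so that the underlying vertices of the replacements are pairwise adjacent. Let $S'$ be the resulting set.

Every term of $h$ is false on $p^{S'}$. Indeed, a replacement occurs unnegated in the same terms as the variable it replaces, and the variables of $W$ still have value 1. On the other hand, $|S'|\le t$, and each of its vertices in part $i$ is adjacent to each of its vertices in part $j$. So $S'$ contains no independent transversal, and $p^{S'}\in\mathcal P$. This contradiction proves the claim.

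Any $k-1$ blocks of a negative example determine the remaining one. Hence $h$ rejects at most
$$kb^{k-1}=O(N^{2\delta(k-1)})$$
negative examples, which is at most $n^\gamma$ for large $N$. $\square$

**Corollary 11.** *Fix $t\ge k\ge2$ and $0<\gamma<1$, and assume P $\ne$ NP. Even on samples consistent with a $k$-term DNF:*

1. *$k$-term DNF/$t$-term DNF-MNA is not approximable within $n^{1-k+\gamma}$ or within $|\mathcal N|^{\gamma-1}$.*
2. *For every $M=M(n)\le n^{k-1-\gamma}$, $k$-term DNF/$\cap^M$($t$-term DNF)-MNA is not approximable within $Mn^{1-k+\gamma}$.*

*Item 1 also holds for $k$-clause CNF/$t$-clause CNF-MPA on samples consistent with a $k$-clause CNF, with $\mathcal P$ in place of $\mathcal N$.*

**Proof:** Use Theorem 10 with $\gamma/3$. In its first case, either ratio in item 1 forces more than $n^{\gamma/3}$ rejections, and the ratio in item 2 forces more than $Mn^{\gamma/3}$. Neither is possible in its second case. For item 2, note that every member of the conjunction must accept $\mathcal P$. The CNF statement follows by complementing the hypothesis and exchanging the labels. $\square$

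Item 1 matches Theorem 23 of Bshouty and Burroughs (2005) up to the factor $n^\gamma$. Together with their Theorem 6, that algorithm achieves $1-(1-n^{1-k})^M=\Omega(Mn^{1-k})$ for conjunctions of $M\le n^{k-1}$ hypotheses. So item 2 is tight in the same sense.

The next corollary covers a growing number of terms, as their Theorem 22 does.

**Corollary 12.** *Fix $k_0\ge2$ and $\gamma>0$. Let $k(n)$ be computable in time polynomial in $n$, with $k_0\le k(n)\le n/2$ for large $n$. Unless P = NP, $k(n)$-term DNF-MNA is not approximable within $n^{1-k_0+\gamma}$. In particular, if $k(n)\to\infty$, it is not approximable within $n^{-c}$ for any constant $c$.*

**Proof:** Take a sample from Theorem 10 with $k=t=k_0$ and $n_0$ variables. Add variables $W_1,\dots,W_{n_0}$, equal to 0 on the original examples. Put $n=2n_0$ and $m=k(n)-k_0$. For each negative example and each $i\le m$, add the positive example obtained by changing $W_i$ to 1.

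If $f$ agrees with the old sample, then $f\vee W_1\vee\dots\vee W_m$ agrees with the new one.

Conversely, suppose a $k(n)$-term DNF accepts all positive examples and rejects some negative one. A term accepting the $i$th modification of that example contains $W_i$ unnegated, and no other new variable unnegated. This identifies $m$ distinct terms, all false on the original examples. On those examples the hypothesis is therefore a $k_0$-term DNF, so the gap of Theorem 10 is preserved. $\square$

### 5.2. Heuristic learning

An $\alpha$-heuristic NFN (no false negatives) learner draws positive and negative examples from separate distributions. Given $\epsilon$, it must with high probability err on less than $\epsilon$ of the positive distribution. On the negative distribution its rejection rate must be at least $\alpha$ times the optimum, less $\epsilon$.

**Corollary 13.** *Fix $t\ge k\ge2$ and $0<\gamma<1$. Unless NP = RP, $k$-term DNF is not $n^{1-k+\gamma}$-heuristically NFN learnable by $t$-term DNF in time polynomial in $n$ and $1/\epsilon$. This holds even when all labels come from a monotone $k$-term DNF.*

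**Proof:** Use Theorem 10 with $\gamma/3$. Run the learner within its time bound on the uniform distributions over $\mathcal P$ and $\mathcal N$, with $\epsilon=1/(|\mathcal P|+|\mathcal N|)$. Accept if its output is a $t$-term DNF that accepts $\mathcal P$ and rejects more than $n^{\gamma/3}$ negative examples. In the first case of the theorem this happens with high probability, since $n^{2\gamma/3}-1>n^{\gamma/3}$ for large $n$. In the second it never happens. $\square$
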